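# BOKEH: Which Keys of Convolution-based Unlearnable Datasets Are Private?

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution-based unlearnable dataset (CUDA) is made by blurring each class with a secret random filter. We ask which filters stay secret from a defender who has no clean images and no model of them. The answer is topological. If the frequency response of the filter winds around the origin, the border of the published images gives the filter away. For almost every such filter, our spectral method recovers it to error $e^{-\Omega(n)}$ from $n\times n$ images, for any clean distribution with bounded pixels and well-conditioned noise floor $\operatorname{Cov}(x)\succeq\sigma^2I$. One large image suffices if its pixels carry independent sensor noise. Conversely, almost every filter that does not wind cannot be identified from any number of images. For filters larger than $3\times3$, this converse may require deleting four corner squares of bounded size. We also determine how many border pixels must be cropped to hide a filter whose response has no zeros. With the published CIFAR and ImageNet hyperparameters, a CUDA filter winds with probability at least $8/9$ and $80/81$, respectively.

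## 1. Introduction

Unlearnable datasets are meant to let people publish images without making them useful for training [2]. Sadasivan, Soltanolkotabi and Feizi [1] proposed CUDA, which convolves each class with its own random $k\times k$ filter. One randomly placed entry of the filter, its *peak*, equals $1$. The other entries are uniform on $[0,p_b]$. We call the filter the *key*. The security argument in [1] is that the blur cannot be undone without the key or the clean images.

A counting argument seems to support this. The blurred image has the same size as the clean one, so the blur is a square matrix, and this matrix is almost surely invertible. The published images therefore satisfy no exact linear relation that could betray the key.

In this paper, we ask whether all keys are equally private, and find that they are not. Some keys force the pixels near one side of the image to satisfy linear relations up to an exponentially small error, whatever the clean image is. These relations determine the whole key. Our method, BOrder-based KEy Harvesting (BOKEH), extracts it with one eigenvector computation. We state the result informally here and precisely in Theorem 2.

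**Theorem 1 (Informal).** *Let the clean images have bounded pixels and covariance bounded below. For almost every key, exactly one of the following holds.*

1. *The frequency response winds around $0$ along some row or column of frequencies. Then BOKEH recovers the key to error $e^{-\Omega(n)}$ from $O(n^2\log n)$ published $n\times n$ images.*
2. *It does not wind. Then, for clean pixels that stay away from saturation, all keys in a fixed neighborhood explain the published data equally well, for any number of images. For $k>3$, this may require deleting four corner squares of bounded size.*

The filters $[a,1,a]$ with $0\le a<1/2$, which are analyzed in [1], do not wind. In contrast, under the default hyperparameters of the experiments in [1], every filter with an off-center peak winds.

## 2. Related Works

**Defenses against CUDA.** Li et al. [3] detect CUDA images by their darkened borders and weaken the poison by random interpolation. Kim and Sandoval-Segura [4] use sharpening and frequency filtering, and note that the feasibility of recovering the filters is unknown. Huang et al. [5] attribute part of the poisoning effect to the displaced peaks. These works do not recover keys or prove that keys are hidden.

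**Blind deconvolution.** Subspace methods identify a filter from the left null space of a tall convolution matrix [6]. Lane and Bates [7] use the irreducibility of bivariate polynomials to undo a full, untruncated convolution. The closest algorithm to ours is due to Liu, Chang and Ma [8], who minimize a quadratic form built from an inverse patch covariance. They also treat full convolution, and their error bound does not tend to zero as the data grow. We borrow the form of their objective and apply it to border patches.

**Toeplitz operators.** It is classical that winding creates kernels for half-line Toeplitz operators [9] and exponentially small singular values for Toeplitz matrices [10]. Sirker [12] studies the resulting edge modes in two dimensions. Our localized modes are wave packets in the spirit of [11]. Lemma 2 follows classical ideas on quarter-plane operators [9, 13, 14], and we prove it for completeness. Our contribution is the inverse problem: edge modes determine the filter stably, they can be found without knowing the input distribution, and in their absence the filter is not identifiable.

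## 3. Border-based Key Harvesting (BOKEH)

We first fix the model, then explain why known methods do not apply, and then give the estimator.

### 3.1. Preliminaries

We consider one class and one color channel. Let $k=2r+1\ge3$ and $G=\{0,\dots,n-1\}^2$. A key $s\in\mathbb R^{k\times k}$ acts on a clean image $x\in[0,1]^G$ by
$$(T_sx)_{ij}=\sum_{|a|,|b|\le r}s_{ab}\,x_{i-a,\,j-b}.$$
Values outside $G$ come from a *padding rule* $B$. For $1\le q\le r$, row $-q$ equals $\sum_{i=0}^rB_{qi}\cdot(\text{row }i)$, and the other three sides are padded in the same way. The Toeplitz model of [1] is zero padding, $B=0$. Replicate and reflect padding are also of this form.

The publisher may crop $d\in\{0,\dots,r\}$ pixels from each side, leaving $W=\{d,\dots,n-1-d\}^2$. The published image is
$$y=\alpha\,(T_sx)|_W+e+\zeta. \tag{1}$$

- The scale $\alpha$ may depend on the image. It satisfies $\alpha\ge1/A$ and $\alpha\|x\|_\infty\le A$ for a constant $A$.
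- The error $e$ is arbitrary, with $\|e\|_\infty\le\eta$.
- The noise $\zeta$ has i.i.d. entries in $[-1,1]$ with mean $0$ and unknown variance $\nu$. It is independent of everything else.

Because of $\alpha$, only the direction of $s$ matters, so we normalize $\|s\|=1$ in the Euclidean norm. CUDA is the case $d=\eta=\nu=0$ and $\alpha=1/\max(T_sx)$, for which $A=1/\min s_{ab}$ works.

Let $\mathbb T$ be the unit circle. The *symbol* of the key is $s(z,w)=\sum s_{ab}z^aw^b$. We call $s$ *zero-free* if its symbol does not vanish on $\mathbb T^2$. Consider all loops $z\mapsto s(z,w)$ and $w\mapsto s(z,w)$ on $\mathbb T$, with the other variable fixed in $\mathbb T$, that avoid $0$. The *winding index* $\kappa(s)$ is the largest absolute winding number of such a loop, or $0$ if there is none.

Constants $c,C>0$ depend only on $s$, $B$ and $A$, and may change from line to line. "Almost every" refers to Lebesgue measure. Our exceptional sets are invariant under scaling, so they also have probability zero under the CUDA sampler.

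### 3.2. Limitations of existing works

For $d=0$, the determinant of $T_s$ is a polynomial in $s$ that equals $1$ at the identity filter. Hence $T_s$ is almost surely invertible, and the exact null space needed in [6] does not exist. Truncation to $G$ also destroys the polynomial factorization used in [7].

An approximate null space can survive. Consider the one-dimensional blur $y_i=x_{i-1}+ax_i+bx_{i+1}$ with zero padding. Suppose that $z^2+az+b$ has distinct roots $z_1,z_2$ inside the unit disc, so that the symbol winds once. For $v_i=z_1^{i+1}-z_2^{i+1}$ and every $x$,
$$\sum_{i=0}^{n-1}v_iy_i=-v_nx_{n-1}.$$
The right side is exponentially small, and $v$ determines $a$ and $b$.

For example, the mean CIFAR filter with its peak in an outer row has row sums $(1.3,\,0.45,\,0.45)$. These give $|z_1|=|z_2|\approx0.59$ and $|v_{32}|<10^{-7}$.

### 3.3. Our method: BOKEH

Fix $L\le n-2r$. A *patch* on the top side is an $L\times L$ square of $y$ in rows $d,\dots,d+L-1$, whose columns lie at least $r$ from the left and right sides of $G$. It depends only on a clean *block*. The block consists of rows $0,\dots,L+2r-1$ and the columns of the patch, extended by $r$ on both sides.

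For a candidate key $t$, let $H_t$ be the matrix that maps the block to the patch. Let $D_t$ consist of the columns of $H_t$ for clean pixels in rows $i>r$. The matrix $D_t$ is linear in $t$ and does not depend on the padding rule. We define the same objects on the other three sides by symmetry.

Given $\tau>0$, BOKEH has three steps.

1. On each side, collect $N$ non-overlapping patches $y_1,\dots,y_N$, from one image or from many. Form $R=\frac1N\sum_my_my_m^\top$.
2. Let $\hat\nu$ be the smallest eigenvalue among the four matrices $R$. On each side, put $M=R+(\tau^2-\hat\nu)I$.
3. Output a unit vector $\hat s$ that minimizes
$$Q(t)=\sum_{\text{four sides}}\operatorname{Tr}\big(D_t^\top M^{-1}D_t\big).$$

The last step finds the bottom eigenvector of a $k^2\times k^2$ matrix. The method takes time polynomial in $N$, $L$ and $k$. It does not need to know $B$, $\alpha$, $\nu$, or which side leaks.

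## 4. Theory for BOKEH

All proofs are in the appendix. The main step shows that a winding key has localized approximate null vectors, and that no other key shares them.

**Lemma 1.** *Fix a padding rule and put $J=8r^2+1$. For almost every $s$ with $\kappa(s)>d$, one of the four sides has the following property. For every $L\ge C$, there are unit vectors $v_1,\dots,v_J\in\mathbb C^{L\times L}$ such that*
$$\|H_s^\top v_j\|\le Ce^{-cL}\ \text{ for all } j,\qquad \sum_{j=1}^J\|D_t^\top v_j\|^2\ge c\|t\|^2\ \text{ for all } t\perp s.$$

If the crop is at least as deep as the winding, such vectors do not exist, except possibly at the corners. Let $W_\ell$ be $W$ with the four $\ell\times\ell$ corner squares of $G$ removed.

**Lemma 2.** *Use zero padding, and let $s$ be zero-free with $\kappa(s)\le d$. There is $\ell=\ell(s)$ such that, for all $n\ge C$,*
$$\|T_s^\top v\|\ge c\|v\|\quad\text{for all } v \text{ supported on } W_\ell.$$
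*One can take $\ell=0$ if $k=3$, if $d=r$, or if $\operatorname{Re}s>0$ on $\mathbb T^2$.*

For uncropped images, these two lemmas cover almost all keys.

**Lemma 3.** *Almost every $s$ with $\kappa(s)=0$ is zero-free.*

We can now state the characterization.

**Theorem 2 (Main result).** *Let $\sigma\in(0,1]$.*

**(a) Winding keys leak.** *Fix a padding rule. The following holds for almost every $s$ with $\kappa(s)>d$. Suppose that on each side the $N$ clean blocks $x_m$ are independent, with $\mathbb E\,x_mx_m^\top\succeq\sigma^2I$. Let $\tau,\delta\in(0,\frac12]$ and*
$$L\ge C\log\frac1\tau,\qquad \eta\le\frac{\tau}{4L},\qquad N\ge\frac{CL^2}{\sigma^2}\log\frac L\delta .$$
*If $\nu>0$, suppose also that $N\ge CL^4\tau^{-4}\log(L/\delta)$. Then, with probability at least $1-\delta$,*
$$\min_\pm\|\hat s\pm s\|\le CL\tau/\sigma .$$

**(b) Other keys stay hidden.** *Use zero padding, let $s$ be zero-free with $\kappa(s)\le d$, and take $\ell$ and $n$ as in Lemma 2. Let $x$ be any random image with pixels in $[\beta,1-\beta]$ and $\operatorname{Cov}(x)\succeq\sigma^2I$. For every $t$ with $\|t-s\|\le c\beta$, there is a linear function $x'$ of $x$, with pixels in $[0,1]$, such that*
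$$T_tx'=T_sx\ \text{ on } W_\ell,\qquad \operatorname{Cov}(x')\succeq\tfrac{\sigma^2}4I,\qquad \mathbb E\|x'-x\|^2\ge c\sigma^2n^2\|t-s\|^2 .$$

**(c) The dichotomy is complete.** *For zero padding and $d=0$, almost every key falls under exactly one of (a) and (b).*

In part (b), anything computed from the pixels in $W_\ell$, including rescaling and added noise, has the same law under $(s,x)$ and $(t,x')$. Every estimator of the key therefore has error at least $c\beta$, with probability at least $1/2$, in one of two such scenarios. This holds for any number of images.

The two parts concern the same class of clean distributions, namely those with bounded pixels and covariance bounded below. Deleting corners does not prevent the attack in (a), since the patches can be placed in the middle of each side.

## 5. Consequences for CUDA

**Which CUDA keys wind?** At the default settings of [1], the small entries of a filter typically sum to more than the peak. The position of the peak nevertheless bounds the winding index from below.

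**Lemma 4.** *Let $s$ have entry $1$ at $u=(u_1,u_2)$ and all other entries in $[0,p_b]$. If*
$$p_b<\frac{2\sqrt{k-1}}{k^2},$$
*then $\kappa(s)\ge\|u\|_\infty$. If $(k^2-1)p_b<1$, then $s$ is zero-free and $\kappa(s)=\|u\|_\infty$, and $\operatorname{Re}s>0$ when $u=0$.*

| Setting in [1] | $k$ | $p_b$ | $2\sqrt{k-1}/k^2$ | Probability that the key winds |
|---|---|---|---|---|
| CIFAR-10, CIFAR-100 | 3 | 0.3 | 0.314 | at least $8/9$ |
| CIFAR-10, light blur | 3 | 0.1 | 0.314 | exactly $8/9$ |
| ImageNet-100 | 9 | 0.06 | 0.0698 | at least $80/81$ |

The next four paragraphs concern keys covered by Theorem 2(a).

**Many images.** Let $\eta=\nu=0$, and take one patch per side from each of $N$ independent images. Choose $L=n-2r$, $\tau=e^{-L/C}$ and $\delta=1/n$. Then $N=C\sigma^{-2}n^2\log n$ images give error at most $C\sigma^{-1}e^{-cn}$.

**One image.** Suppose that, given some latent variable, the clean pixels are independent with variance at least $\sigma^2$. An arbitrary scene with sensor noise is an example. One image supplies $\lfloor n/(L+2r)\rfloor$ disjoint blocks per side. Take $\eta=\nu=0$, $L=\lfloor c(\sigma^2n/\log n)^{1/3}\rfloor$ and $\tau=e^{-L/C}$. With probability at least $1-1/n$, the error is at most
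$$C\sigma^{-1}\exp\!\big(-c(\sigma^2n/\log n)^{1/3}\big).$$

**Robustness to noise.** For small $\eta$, take $L=\lceil C\log(1/\eta)\rceil$ and $\tau=4L\eta$. Once $n$ and $N$ meet the conditions of the theorem, the error is at most $C\sigma^{-1}\eta\log^2(1/\eta)$. The dependence on $\eta$ is optimal up to the logarithms, because $e$ can absorb any change of size $c\eta$ in the key. Independent noise $\zeta$, of any variance allowed in (1), only increases the number of patches needed.

**Recovering the clean images.** Suppose that $s$ is zero-free, $\nu=0$, and $\|\hat s-s\|\le\varepsilon\le c$. Then $1/\hat s$ is holomorphic and bounded on a fixed neighborhood of $\mathbb T^2$, so its Fourier coefficients satisfy $|h_u|\le Ce^{-c|u|}$.

Extend $x$ and $y$ by zero. The array $y-\hat s*(\alpha x)$ is bounded by $C$ everywhere, and by $C(\varepsilon+\eta)$ at pixels of $G$ at least $r$ from the border. Convolving it with $h$ gives
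$$|(h*y)_p-\alpha x_p|\le C\big(\varepsilon+\eta+e^{-c\,\operatorname{dist}(p,\partial G)}\big)\qquad(p\in G).$$
Thus every clean image of the class is recovered, up to its brightness scale, outside a thin frame.

**Protecting the key.** Switching to replicate or reflect padding does not help, since part (a) covers both. Cropping does help. For almost every zero-free key, the least crop depth that hides it in the sense of part (b) is exactly $\kappa(s)$. At the ImageNet setting, even a crop of three pixels leaves $\kappa(s)>d$ with probability at least $32/81$. Alternatively, a centered peak with $(k^2-1)p_b<1$ needs no cropping or corner deletion.

**Limitations and future directions.** We have run no experiments. Our constants depend on the key, and we do not show that the bounds are informative for $32\times32$ images rounded to 8 bits. Part (b) gives an ambiguity of constant size, not total secrecy, and a defender with a good image prior may do better. We leave open whether corner deletion can be dropped for almost every key when $k\ge5$, and what happens to cropped keys with $\kappa(s)\le d$ that are not zero-free.

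## A. Appendix

### A.1. Proof for Lemma 1

Write $P_t(z,w)=z^rw^rt(z,w)$ and $t_a(w)=\sum_bt_{ab}w^b$. We require the following of $s$ and of all its reflections and transposes:

- $P_s$ has degree $2r$ in each variable and is irreducible over $\mathbb C$.
- The Laurent polynomial $\psi(w)=s_0(w)+\sum_qB_{q0}s_q(w)$ is not identically zero.

Both conditions hold for almost every $s$. For the first, consider products of nonconstant factors of bidegrees $(a,b)$ and $(a',b')$, with $a+a'=b+b'=2r$. Counting parameters shows that they lie in an algebraic set of codimension at least $ab'+a'b>0$. The second condition fails only on a proper subspace.

After a reflection or transposition, some loop $z\mapsto s(z,w)$ has winding number $\kappa>d$. We work on the top side. By the argument principle, $P_s(\cdot,w)$ has $m=r+\kappa$ roots in the open unit disc for all $w$ in an arc of $\mathbb T$. By irreducibility, they are simple and nonzero for all but finitely many $w$.

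We can thus choose a disc $\Omega\subset\mathbb C$, centered on $\mathbb T$, on which $\psi\ne0$ and these roots are distinct holomorphic functions with $0<|z_l(w)|\le\rho<1$.

**Step 1: exact modes.** For a sequence $g=(g_i)_{i\ge0}$, extended by zero to $i<0$, define
$$(E_t(w)g)_i=\sum_at_a(w)g_{i+a}+\sum_{q=1}^rB_{qi}\sum_at_a(w)g_{a-q}\qquad(i\ge0),$$
where $B_{qi}=0$ for $i>r$.

Number the columns of the patch $0,\dots,L-1$. For an array $v$ on the patch or on the block, put $\hat v_i(w)=\sum_jv_{ij}w^{L-1-j}$. Transposing the definition of $T_t$ gives
$$\widehat{H_t^\top v}(w)=E_t(w)\,\hat v(w). \tag{2}$$
The rows $i>r$ of (2) describe $D_t^\top v$.

We look for a null sequence of the form
$$g_i=\gamma_0\mathbf 1_{i=0}+\sum_{l=1}^m\gamma_l\,z_l(w)^i .$$
For $i>r$,
$$(E_t(w)g)_i=\sum_{l=1}^m\gamma_l\,z_l^i\,t(z_l,w), \tag{3}$$
which vanishes for $t=s$.

It remains to impose $(E_s(w)g)_i=0$ for $0\le i\le r$, and $g_i=0$ for $0\le i<d$. These are $r+1+d$ linear equations with holomorphic coefficients in $r+1+\kappa$ unknowns. Since $\kappa>d$, Cramer's rule gives a holomorphic solution $\gamma(w)$ that is not identically zero. Passing to a smaller disc centered on $\mathbb T$, we may assume that $\gamma$ is bounded and nowhere zero on $\Omega$.

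At each $w\in\Omega$, some $\gamma_l$ with $l\ge1$ is nonzero. Otherwise we would have $(E_s(w)g)_0=\gamma_0\psi(w)\ne0$. We have therefore found a holomorphic family on $\Omega$ with
$$g(w)\neq0,\qquad E_s(w)g(w)=0,\qquad |g_i(w)|\le C\rho^i,\qquad g_i(w)=0\ \text{ for } i<d.$$

**Step 2: the modes determine the key.** Choose distinct points $w_1,\dots,w_J\in\Omega\cap\mathbb T$ and define the quadratic forms
$$F_j(t)=\|g(w_j)\|^{-2}\sum_{i>r}\big|(E_t(w_j)g(w_j))_i\big|^2.$$
Suppose that $F_j(t)=0$ for all $j$. The roots $z_l$ are distinct and nonzero, so (3) and the Vandermonde determinant give $\gamma_l\,t(z_l,w_j)=0$ for every $l\ge1$. Hence $P_s(\cdot,w_j)$ and $P_t(\cdot,w_j)$ share a root for every $j$.

Their $4r\times4r$ Sylvester determinant is a polynomial in $w$ of degree at most $8r^2<J$, so it vanishes identically. Since $P_s$ is irreducible and has degree $2r$ in $z$, Gauss's lemma shows that $P_s$ divides $P_t$. Comparing degrees gives $t\in\mathbb Rs$. Therefore
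$$\sum_jF_j(t)\ge c\|t\|^2\quad\text{for all } t\perp s. \tag{4}$$

**Step 3: fitting a mode into a patch.** Fix $w_*=w_j$. Choose $h\le1/2$ so that $\Omega$ contains the closed disc of radius $2h$ about $w_*$. Then choose $\theta\in(0,\frac12)$ with $h^{-\theta}(1-h^2/4)^{1/4}<1$.

Let $\pi_i$ be the Taylor polynomial of $g_i$ at $w_*$ of degree $\lfloor\theta L\rfloor$, and let $I=\{w\in\mathbb T:|w-w_*|\le h\}$. Cauchy's estimates give
$$|\pi_i-g_i|\le C\rho^i2^{-\theta L}\ \text{ on } I,\qquad |\pi_i|\le C\rho^ih^{-\theta L}\ \text{ on }\mathbb T.$$

Put $K=\lfloor L/2\rfloor$. Let $\phi$ be $((w+w_*)/2)^K$, normalized in $L^2(\mathbb T)$. Before normalization, its squared norm is $4^{-K}\binom{2K}K\ge1/(L+1)$. Hence, on $\mathbb T$,
$$|\phi(w)|^2\le(L+1)\big(1-|w-w_*|^2/4\big)^K .$$
In particular, $|\phi|^2$ is an approximate identity at $w_*$ as $L\to\infty$.

Set $\hat v_i=\phi\,\pi_i$ for $d\le i<d+L$, and $\hat v_i=0$ otherwise. These polynomials have degree less than $L$, so they define an array $v$ on the patch. The bounds above, the choice of $\theta$, and the decay of $g_i$ show that
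$$\big\|\hat v-\mathbf 1_I\,\phi\,g\big\|_{L^2(\mathbb T;\ell^2)}\le Ce^{-cL}.$$

On $\mathbb T$ we have $\|E_t(w)\|\le C\|t\|$. So (2) and Parseval's identity give $\|H_s^\top v\|\le Ce^{-cL}$. They also give, as $L\to\infty$,
$$\|v\|\to\|g(w_*)\|>0,\qquad \|D_t^\top v\|^2/\|v\|^2\to F_j(t),$$
uniformly over unit vectors $t$. Take $v_j=v/\|v\|$ and apply (4). $\square$

### A.2. Proof for Lemma 2

If $\operatorname{Re}s>0$, Parseval's identity gives $v^\top T_sv\ge(\min\operatorname{Re}s)\|v\|^2$ for real $v$. If $d=r$, then $T_s^\top v$ is an untruncated convolution, so its norm is at least $(\min|s|)\|v\|$. Both cases follow with $\ell=0$.

In general, the winding numbers $\kappa_1,\kappa_2$ of a zero-free symbol in $z$ and $w$ do not depend on the other variable. Divide the symbol by $z^{\kappa_1}w^{\kappa_2}$, and replace $v_{ij}$ by $v_{i+\kappa_1,j+\kappa_2}$. This leaves $T_s^\top v$ unchanged. The new $v$ is supported in $G$, because $|\kappa_1|,|\kappa_2|\le d$. At the cost of increasing $\ell$ by $r$, we may thus assume that both winding numbers vanish and that the filter has radius at most $2r$.

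For $X\subset\mathbb Z^2$ and $v$ supported on $X$, define $(S_Xv)_p=\mathbf 1_X(p)\sum_us_uv_{p+u}$. Then $S_G=T_s^\top$.

**Half-planes.** Let $X$ be a half-plane with boundary parallel to an axis. The Fourier transform along the boundary turns $S_X$ into a norm-continuous family of half-line Toeplitz operators indexed by $\mathbb T$. By the Gohberg–Krein theorem, a half-line Toeplitz operator with a continuous, nonvanishing symbol of winding number zero is invertible [9]. By compactness, $\|S_Xv\|\ge c_0\|v\|$ for some $c_0>0$.

**Localization.** For an integer $m$, let $\chi(i)=\cos(\pi i/2m)\mathbf 1_{|i|<m}$. For $\mu\in\mathbb Z^2$, put $\chi_\mu(i,j)=\chi(i-m\mu_1)\chi(j-m\mu_2)$. Then $\sum_\mu\chi_\mu^2=1$. For $u$ in the support of the filter,
$$\sum_\mu|\chi_\mu(p+u)-\chi_\mu(p)|^2\le C/m^2.$$
Minkowski's inequality gives, for every $X$,
$$\Big(\sum_\mu\|S_X(\chi_\mu v)\|^2\Big)^{1/2}\le\|S_Xv\|+\frac Cm\|v\|. \tag{5}$$

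Choose $m$ with $C/m\le c_0/2$. Suppose that $n$ is large and that $v$ vanishes on the corner squares of side $2m+2r$. The $2r$-neighborhood of the support of each piece $\chi_\mu v$ then crosses at most one side of $G$. So $S_G$ acts on each piece as a half-plane operator, and the left side of (5) is at least $c_0\|v\|$. Thus $\|S_Gv\|\ge c_0\|v\|/2$.

**Corners for $k=3$.** Only $d=0$ remains, so the filter is still $3\times3$. Let $X=\mathbb Z_{\ge0}^2$. The argument above bounds $S_X$ below on a closed subspace of finite codimension, so $S_X$ has closed range. We show that it is injective.

Let $S_Xv=0$ with $v\in\ell^2(X)$. On the open bidisc, put
$$V(z,w)=\sum v_{ij}z^iw^j,\qquad K(z,w)=zw\,s(1/z,1/w).$$
For $i,j\ge0$, the coefficient of $z^{i+1}w^{j+1}$ in $KV$ is $(S_Xv)_{ij}=0$. Hence $KV=f(z)+g(w)$ with $f,g$ holomorphic in the disc.

The polynomial $K$ winds once in each variable on $\mathbb T^2$, and therefore also on the torus of some radius $\rho<1$. So for every $z$ with $|z|=\rho$, there is $w$ with $|w|<\rho$ and $K(z,w)=0$. At that point $f(z)=-g(w)$. The same holds with the variables exchanged.

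Let $M_f$ and $M_g$ be the maximum moduli on the circle of radius $\rho$. If $g$ were nonconstant, the maximum principle would give both $M_f<M_g$ and $M_g\le M_f$. So $g$ is constant, and likewise $f$. Then $KV$ is a constant that vanishes at a zero of $K$, and hence $V=0$.

Thus $S_X$ is bounded below, and by reflection the same holds for all four quadrants. Apply (5) again, with $c_0$ now a common lower bound for half-planes and quadrants. For large $n$, $S_G$ acts on every piece as one of these operators, so no corners need to be removed. $\square$

### A.3. Proof for Lemma 3

We use the parametric transversality theorem. If a smooth family of maps is a submersion in its parameter, then $0$ is a regular value for almost every parameter.

The map $s\mapsto s(z,w)$ is onto $\mathbb C\cong\mathbb R^2$ whenever $z$ or $w$ is nonreal. For nonreal $w$ and $z\ne z'$, the map $s\mapsto(s(z,w),s(z',w))$ is onto $\mathbb C^2$, as the monomials $1,w,z,zw$ show. Hence almost every $s$ has the following three properties on $\mathbb T^2$.

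1. There are no zeros with $w=\pm1$. For nonreal $z$, a zero would impose two real conditions on one variable. The points $z=\pm1$ exclude only hyperplanes of keys.
2. Every zero is regular.
3. No two zeros have the same $w$. Such a pair would impose four real conditions on three variables.

By the second property, there are finitely many zeros. Suppose that $(z_0,w_0)$ is one of them. Choose $w_-$ and $w_+$ on either side of $w_0$, so close that the closed cylinder between the two corresponding circles contains no other zero. The winding numbers of $s(\cdot,w_-)$ and $s(\cdot,w_+)$ differ by the local degree of the zero, which is $\pm1$. So $\kappa(s)\ge1$. $\square$

### A.4. Proof for Theorem 2

**Part (a).** On each side, write $y_m=y_m^0+\zeta_m$, where $y_m^0=H_su_m+e_m$ and $u_m=\alpha_mx_m$. Then $\|u_m\|\le A(L+2r)$ and $\|e_m\|\le L\eta\le\tau/4$. Put $R^0=\frac1N\sum_my_m^0(y_m^0)^\top$.

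We claim that, with probability at least $1-\delta$, all four sides satisfy
$$\frac1N\sum_mu_mu_m^\top\succeq\frac{\sigma^2}{2A^2}I,\qquad \|R-R^0-\nu I\|\le\frac{\tau^2}4. \tag{6}$$

For the first bound, we use the matrix Chernoff inequality [16]. Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$, whose expectation is at least $\mu I$. The sum is at least $\mu I/2$, except with probability at most $De^{-\mu/(8b)}$. Apply this to $x_mx_m^\top$, with $D=b=(L+2r)^2$ and $\mu=N\sigma^2$, and use $\alpha_m\ge1/A$.

The second bound is trivial if $\nu=0$. Otherwise, condition on all the $y_m^0$. Each entry of $R-R^0-\nu I$ is then an average of $N$ independent centered variables bounded by $C$. By Hoeffding's inequality and a union bound, the operator norm is at most $CL^2\sqrt{\log(L/\delta)/N}$ with the required probability. This proves the claim.

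Now assume (6), and take the side and the vectors $v_j$ from Lemma 1. Since $L\ge C\log(1/\tau)$,
$$|v_j^\top y_m^0|\le Ce^{-cL}A(L+2r)+\tau/4\le\tau/2 .$$
So $v_j^*R^0v_j\le\tau^2/4$. Together with (6), this gives $\nu-\tau^2/4\le\hat\nu\le\nu+\tau^2/2$. Hence, on every side,
$$R^0+\tfrac14\tau^2I\ \preceq\ M\ \preceq\ R^0+\tfrac32\tau^2I. \tag{7}$$
On the side from Lemma 1, it follows that $v_j^*Mv_j\le2\tau^2$.

Next we bound $Q(s)$. On any side and for any real unit vector $f$, (6) and (7) give
$$\frac{\sigma^2}{2A^2}\|H_s^\top f\|^2\le\frac1N\sum_m(f^\top H_su_m)^2\le2f^\top R^0f+\frac{\tau^2}8\le2f^\top Mf .$$
Thus $D_sD_s^\top\preceq H_sH_s^\top\preceq4A^2\sigma^{-2}M$. Each $M$ has size $L^2\times L^2$, so
$$Q(\hat s)\le Q(s)\le16A^2L^2/\sigma^2 .$$

The Cauchy–Schwarz inequality gives $|v_j^*f|^2\le(v_j^*Mv_j)(f^\top M^{-1}f)$ for every real $f$. Summing over the columns $f$ of $D_{\hat s}$, we obtain
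$$\|D_{\hat s}^\top v_j\|^2\le2\tau^2Q(\hat s)\le32A^2L^2\tau^2/\sigma^2 .$$

Write $\hat s=\lambda s+t$, with $t\perp s$ and $|\lambda|\le1$. Then
$$\|D_t^\top v_j\|\le\|D_{\hat s}^\top v_j\|+\|H_s^\top v_j\|\le CL\tau/\sigma .$$
Lemma 1 now gives $\|t\|\le CL\tau/\sigma$. Finally, $\min_\pm\|\hat s\pm s\|^2=2-2|\lambda|\le2\|t\|^2$.

**Part (b).** Let $F$ be the matrix of the map $x\mapsto(T_tx)|_{W_\ell}$, and let $\Gamma=FF^\top$. By Lemma 2, for all $t$ close enough to $s$ we have $cI\preceq\Gamma\preceq\Lambda I$, with a constant $\Lambda$.

Following the polynomial approximation idea of [15], we expand
$$\Gamma^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\Gamma/\Lambda)^j .$$
The $j$th power has operator norm at most $(1-c/\Lambda)^j$, and at most $(4rj+1)^2$ nonzero entries per row. Its $\ell^\infty\to\ell^\infty$ norm is therefore at most $(4rj+1)(1-c/\Lambda)^j$. So $\Gamma^{-1}$ is bounded on both $\ell^2$ and $\ell^\infty$, uniformly in $n$.

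Define
$$x'=x+Ux,\qquad Ux=F^\top\Gamma^{-1}\big((T_{s-t}x)|_{W_\ell}\big).$$
Then $T_tx'=T_sx$ on $W_\ell$. The operator $U$ has norm at most $C\|t-s\|\le\beta\le1/2$ on both $\ell^2$ and $\ell^\infty$. The $\ell^\infty$ bound keeps the pixels of $x'$ in $[0,1]$. The $\ell^2$ bound gives
$$\operatorname{Cov}(x')\succeq\sigma^2(I+U)(I+U)^\top\succeq\sigma^2I/4.$$

Finally, $\|x'-x\|\ge c\|F(x'-x)\|=c\|(T_{s-t}x)|_{W_\ell}\|$. For large $n$, at least $n^2/2$ pixels of $W_\ell$ lie at least $r$ from the border. At each of them, $T_{s-t}x$ has variance at least $\sigma^2\|t-s\|^2$. This gives the last inequality.

**Part (c).** This follows from Lemma 3. $\square$

### A.5. Proof for Lemma 4

Write $s(z,w)=z^{u_1}w^{u_2}+q(z,w)$, where all coefficients of $q$ lie in $[0,p_b]$. If $w^k=1$ and $w\ne1$, then $\sum_{|b|\le r}w^b=0$. For these $w$,
$$q_a(w)=\sum_b\big(q_{ab}-p_b/2\big)w^b.$$
Parseval's identity over the $k$th roots of unity gives
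$$\sum_{w^k=1,\ w\ne1}\ \sum_a|q_a(w)|^2\le k^3p_b^2/4 .$$
Choose the root $w\ne1$ with the smallest inner sum. By the Cauchy–Schwarz inequality, for all $z\in\mathbb T$,
$$|q(z,w)|\le\sqrt k\,\Big(\frac{k^3p_b^2}{4(k-1)}\Big)^{1/2}=\frac{k^2p_b}{2\sqrt{k-1}}<1 .$$
The loop $z\mapsto s(z,w)$ is therefore homotopic in $\mathbb C\setminus\{0\}$ to $z\mapsto z^{u_1}w^{u_2}$, so it has winding number $u_1$. Exchanging the variables gives a loop with winding number $u_2$.

If $(k^2-1)p_b<1$, then $|q|<1$ on all of $\mathbb T^2$, and the remaining claims follow in the same way. $\square$
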